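\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\renewcommand{\vec}{\mathbf}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\lan}{\textup{\textsf{lan}}}
\newcommand{\err}{\textup{\textsf{err}}}
\newcommand{\F}{\mathsf{F}}

\title{A direct proof of the a posteriori error bound for
block-Lanczos matrix function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Xu and Chen [arXiv:2211.15643]
that bounds the block-Lanczos error for a matrix function by a contour
integral times the error for one linear system. The proof rests on one
identity, obtained by multiplying the block-Lanczos recurrence by an
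eigenvector on the left and a difference quotient on the right. It needs
no family of shifted systems and no lemmas relating their residuals. In
weighted Frobenius norms, the same identity also gives a bound that
requires neither a contour nor analyticity.
\end{abstract}

\section{Introduction}

The block-Lanczos method for matrix function approximation
(block-Lanczos-FA) is a standard way to approximate $f(\vec H)\vec V$,
where $\vec H$ is an $n\times n$ Hermitian matrix and $\vec V$ is
$n\times b$. Its error is best understood for $f(x)=1/(x-w)$, when the
method solves a linear system. Xu and Chen \cite{XC}, extending the
single-vector result of Chen, Greenbaum, Musco, and Musco \cite{CGMM},
showed that this one case controls the error for every piecewise analytic
$f$, up to a computable factor.

This paper proves their theorem, for all of the norms it covers, by a more
direct route. Along an eigenvector of $\vec H$, the error for \emph{any}
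function is one fixed row vector times an explicit $b\times b$ matrix. We
write this down for $1/(x-w)$ and for $f$, and eliminate the row vector.

\subsection{Notation}

Matrices and vectors are bold, and $\Lambda(\cdot)$ denotes the spectrum.
The matrix $\vec E_j$ is the $j$-th block of $b$ columns of the
$kb\times kb$ identity. We set
\[
  h_w(x):=\frac{1}{x-w},\qquad h_{w,z}(x):=\frac{x-w}{x-z}.
\]
Throughout, $\|\cdot\|$ is either the operator norm $\|\cdot\|_2$ or a
weighted Frobenius norm
$\|\vec X\|_{h(\vec H)}:=\|h(\vec H)^{1/2}\vec X\|_\F$, with $h>0$ on
$\Lambda(\vec H)$. Since functions of $\vec H$ commute, both satisfy
\begin{equation}\label{eq:norm}
  \|g(\vec H)\vec X\vec Y\|
  \le \max_{x\in\Lambda(\vec H)}|g(x)|\cdot\|\vec X\|\cdot\|\vec Y\|_2 .
\end{equation}

A \emph{contour} $\Gamma$ is a finite union of positively oriented,
rectifiable, simple closed curves. It \emph{encloses} $x$ if $x$ lies on
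none of the curves and inside exactly one. For such $x$, and for $f$
analytic inside each curve and continuous up to it, Cauchy's formula reads
\begin{equation}\label{eq:cauchy}
  f(x)=\frac{1}{2\pi i}\oint_\Gamma\frac{f(z)}{z-x}\,\d z .
\end{equation}

\subsection{The block-Lanczos approximation}

After $k$ steps, the block-Lanczos algorithm has produced an $n\times kb$
matrix $\vec Q_k$, an $n\times b$ matrix $\overline{\vec Q}_{k+1}$, and
$b\times b$ matrices $\vec A_1,\dots,\vec A_k$ and
$\vec B_0,\dots,\vec B_k$ with
\begin{equation}\label{eq:rec}
  \vec H\vec Q_k-\vec Q_k\vec T_k
  =\overline{\vec Q}_{k+1}\vec B_k\vec E_k^*,
  \qquad \vec V=\vec Q_k\vec E_1\vec B_0 .
\end{equation}
Here $\vec T_k$ is Hermitian and block tridiagonal, with diagonal blocks
$\vec A_1,\dots,\vec A_k$ and subdiagonal blocks
$\vec B_1,\dots,\vec B_{k-1}$. We keep the standing assumption of
\cite{XC} that $[\vec V,\vec H\vec V,\dots,\vec H^k\vec V]$ has full
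column rank.

\begin{definition}
The block-Lanczos-FA iterate and, for
$w\notin\Lambda(\vec H)\cup\Lambda(\vec T_k)$, the linear system error are
\[
  \lan_k(f):=\vec Q_kf(\vec T_k)\vec E_1\vec B_0,
  \qquad
  \err_k(w):=h_w(\vec H)\vec V-\lan_k(h_w).
\]
\end{definition}

\subsection{Past work and existing proofs}

The proofs that we know for bounds of this form follow one plan. It is
used for $b=1$ in \cite{CGMM}, for general $b$ in \cite{XC}, and for
rational Krylov methods in \cite{Sim}; see also the survey
\cite[\S5.2.3]{Survey}. One introduces the system
$(\vec H-z\vec I)\vec X=\vec V$ for each $z\in\Gamma$ and computes its
residual \cite[Lemma~2.2]{XC}. Next, one relates the residuals at $z$ and
$w$, and converts this into a relation between errors
\cite[Corollary~2.1]{XC}. For these two steps in the block setting, see
also Frommer, Lund, and Szyld \cite{FLS}. Finally, one writes
$f(\vec H)\vec V$ and $\lan_k(f)$ as Cauchy integrals of the exact and
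approximate solutions, subtracts, and takes norms. Massei and Robol
\cite{MR} obtain quadrature-free error formulas and Frobenius norm bounds
for block Krylov methods. They also begin with the shifted residuals,
which they integrate by the residue theorem.

The device we use instead is classical in perturbation theory: in
eigenvector coordinates, $f(\vec H)\vec Q-\vec Qf(\vec T)$ is
$\vec H\vec Q-\vec Q\vec T$ multiplied entrywise by difference quotients
of $f$. It is associated with L\"owner, Daleckii and Krein, and Birman and
Solomyak; see \cite{BS}. Divided differences have also long been used to
represent single-vector Krylov errors \cite{EE,JL}. Our contribution is
the observation that this device leads straight from \eqref{eq:rec} to the
theorem of Xu and Chen.

\section{Analysis}

The statement to be proved is \cite[Theorem~2.1]{XC}.

\begin{theorem}[Xu and Chen]\label{thm:main}
Let $\Lambda(\vec H)\subseteq S\subseteq\mathbb R$ and
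$w\in\mathbb C\setminus(\Lambda(\vec H)\cup\Lambda(\vec T_k))$. Let the
contour $\Gamma$ enclose $\Lambda(\vec H)\cup\Lambda(\vec T_k)$, and let
$f$ be analytic inside each curve of $\Gamma$ and continuous up to it. Put
\[
  Q_S(w,z):=\sup_{x\in S}|h_{w,z}(x)|,
  \qquad
  \vec C_k(z):=\vec E_k^*(z\vec I-\vec T_k)^{-1}\vec E_1\vec B_0 .
\]
Then
\[
  \|f(\vec H)\vec V-\lan_k(f)\|
  \le
  \underbrace{\left(\frac1{2\pi}\oint_\Gamma |f(z)|\,Q_S(w,z)\,
  \|\vec C_k(w)^{-1}\vec C_k(z)\|_2\,|\d z|\right)}_{\textup{integral term}}
  \|\err_k(w)\| .
\]
\end{theorem}

Two requirements for the right side to make sense are implicit in the
original statement. One is $w\notin\Lambda(\vec H)$, which we have listed.
The other is that $\vec C_k(w)$ be invertible. This is automatic, as we
check in Appendix~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vec H\vec u=\lambda\vec u$ and set
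$\vec r:=\vec u^*\overline{\vec Q}_{k+1}\vec B_k$. By \eqref{eq:rec},
$\vec u^*\vec Q_k(\lambda\vec I-\vec T_k)=\vec r\vec E_k^*$. Hence, for
any functions $\varphi$ and $g$ such that
$\varphi(\lambda)-\varphi(y)=(\lambda-y)g(y)$ for all
$y\in\Lambda(\vec T_k)$,
\begin{equation}\label{eq:key}
  \vec u^*\big(\varphi(\vec H)\vec V-\lan_k(\varphi)\big)
  =\vec u^*\vec Q_k\big(\varphi(\lambda)\vec I-\varphi(\vec T_k)\big)
   \vec E_1\vec B_0
  =\vec r\,\vec E_k^*g(\vec T_k)\vec E_1\vec B_0 .
\end{equation}
For $\varphi=h_w$, take $g(y)=1/\big((\lambda-w)(w-y)\big)$. Then
\eqref{eq:key} says $\vec u^*\err_k(w)=\vec r\,\vec C_k(w)/(\lambda-w)$,
so
\begin{equation}\label{eq:r}
  \vec r=(\lambda-w)\,\vec u^*\err_k(w)\,\vec C_k(w)^{-1}.
\end{equation}
For $\varphi=f$, formula \eqref{eq:cauchy} at $\lambda$ and at $y$ lets us
take
\begin{equation}\label{eq:g}
  g(y)=\frac1{2\pi i}\oint_\Gamma\frac{f(z)}{(z-\lambda)(z-y)}\,\d z .
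\end{equation}
Inserting \eqref{eq:r} and \eqref{eq:g} into \eqref{eq:key}, and using
$h_{w,z}(\lambda)\vec u^*=\vec u^*h_{w,z}(\vec H)$, gives
\[
  \vec u^*\big(f(\vec H)\vec V-\lan_k(f)\big)
  =-\frac{\vec u^*}{2\pi i}\oint_\Gamma f(z)\,h_{w,z}(\vec H)\,
   \err_k(w)\,\vec C_k(w)^{-1}\vec C_k(z)\,\d z .
\]
The eigenvectors of $\vec H$ span $\mathbb C^n$, so we may drop
$\vec u^*$ from both sides. Now take norms under the integral, and apply
\eqref{eq:norm} and $\Lambda(\vec H)\subseteq S$.
\end{proof}

We never divide by $\lambda-y$, so repeated eigenvalues and eigenvalues
shared by $\vec H$ and $\vec T_k$ need no separate treatment.

The original proof is not long, and we share with it the recurrence and
the closing norm estimate. Moreover, \eqref{eq:r} is a component of the
usual residual formula at the single shift $w$. The saving lies between
the recurrence and the estimate. There, the one-line identity
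\eqref{eq:key} and the scalar formula \eqref{eq:g} replace the residual
lemma, both identities of the shift corollary, and the integral
representations of $f(\vec H)\vec V$ and $\lan_k(f)$.

\subsection{Removing the contour}

Analyticity was used only in \eqref{eq:g}, and in the weighted Frobenius
norms we can stop before that step. Write $f[x,y]:=(f(x)-f(y))/(x-y)$ for
$x\ne y$. Let $f[x,x]$ be $f'(x)$ if this derivative exists, and $0$
otherwise. The next bound is of the same quadrature-free type as those in
\cite{MR}, with $\err_k(w)$ as the reference quantity.

\begin{corollary}\label{cor:free}
Let $S$ and $w$ be as in Theorem~\ref{thm:main}, and let $f$ be any
function defined on $S\cup\Lambda(\vec T_k)$. Define the $b\times b$
matrix
\[
  \vec M(x):=(x-w)\,\vec C_k(w)^{-1}\,
  \vec E_k^*f[x,\vec T_k]\vec E_1\vec B_0 .
\]
Then
\[
  \|f(\vec H)\vec V-\lan_k(f)\|_{h(\vec H)}
  \le\sup_{x\in S}\|\vec M(x)\|_2\cdot\|\err_k(w)\|_{h(\vec H)} .
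\]
If $f$ and $\Gamma$ are as in Theorem~\ref{thm:main} and $\Gamma$ encloses
$S$, then the supremum is at most the integral term.
\end{corollary}

\begin{proof}
Take $g(y)=f[\lambda,y]$ in \eqref{eq:key} and insert \eqref{eq:r} to get
\[
  \vec u^*\big(f(\vec H)\vec V-\lan_k(f)\big)
  =\vec u^*\err_k(w)\,\vec M(\lambda).
\]
The bound follows because
$\|\vec X\|_{h(\vec H)}^2=\sum_jh(\lambda_j)\|\vec u_j^*\vec X\|_2^2$,
where the $\vec u_j$ form an orthonormal eigenbasis of $\vec H$ with
eigenvalues $\lambda_j$. For the last claim, let $x\in S$. With $x$ in
place of $\lambda$, the integral \eqref{eq:g} equals $f[x,y]$ for all
$y\in\Lambda(\vec T_k)$; when $y=x$ this is Cauchy's formula for $f'$.
Therefore
\[
  \vec M(x)=-\frac1{2\pi i}\oint_\Gamma f(z)\,h_{w,z}(x)\,
  \vec C_k(w)^{-1}\vec C_k(z)\,\d z ,
\]
and we conclude using $|h_{w,z}(x)|\le Q_S(w,z)$.
\end{proof}

\section{Conclusion and outlook}

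The bound of Xu and Chen follows from applying \eqref{eq:key} to two
functions, and the contour serves only to represent a scalar difference
quotient. Adding a perturbation $\vec F_k$ to the right side of the
recurrence adds just the term
$\vec u^*\vec F_kg(\vec T_k)\vec E_1\vec B_0$ to \eqref{eq:key}, so the
identity may also be convenient in finite precision analyses. We have not
tested how much Corollary~\ref{cor:free} gains in practice over a
well-chosen contour.

\appendix
\section{Proof of a known result}\label{sec:app}

For completeness, we verify that the inverse appearing in the statement of
Theorem~\ref{thm:main} exists. This is assumed in
\cite[Corollary~2.1]{XC}; compare \cite[Lemma~2.12]{MR}.

\begin{proof}[Proof that $\vec C_k(w)$ is invertible for
$w\notin\Lambda(\vec T_k)$]
By \eqref{eq:rec}, the full-rank matrix
$[\vec V,\dots,\vec H^{k-1}\vec V]$ is $\vec Q_k$ times a block upper
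triangular matrix with diagonal blocks $\vec B_j\cdots\vec B_0$,
$0\le j<k$. Thus $\vec B_0,\dots,\vec B_{k-1}$ are invertible.

Suppose $\vec C_k(w)\vec a=\vec 0$, and split
$\vec y:=(w\vec I-\vec T_k)^{-1}\vec E_1\vec B_0\vec a$ into blocks
$\vec y_1,\dots,\vec y_k$. Then $\vec y_k=\vec 0$. With
$\vec y_{k+1}:=\vec 0$, block rows $j=k,\dots,2$ of
$(w\vec I-\vec T_k)\vec y=\vec E_1\vec B_0\vec a$ read
\[
  \vec B_{j-1}\vec y_{j-1}
  =(w\vec I-\vec A_j)\vec y_j-\vec B_j^*\vec y_{j+1},
\]
and give in turn $\vec y_{k-1}=\dots=\vec y_1=\vec 0$. Hence
$\vec B_0\vec a=\vec 0$, and so $\vec a=\vec 0$.
\end{proof}

\end{document}
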